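# Exact Optimality of Regular Pooling Graphs for Definite Defective Detection at Small Misdetection Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the misdetection (MD) probability of the definite defective algorithm is established for noiseless group testing with independent defectives. Let $P^\star$ be the large-population limit of the average MD probability of the $(\ell,r)$-regular ensemble, with $r>\ell\ge2$. If $P^\star$ is below a positive constant that depends only on $\ell$, then no pooling graph with at most $\ell$ tests per item and the same ratio of tests to items has MD probability below $P^\star$. This holds for every population size and all degree distributions. Equality holds exactly for regular graphs of girth at least 10. The constant cannot exceed $2^{-\ell}$: for fixed $P^\star>2^{-\ell}$ and large $r$, a 6-cycle lowers the MD probability. Among regular graphs without 4-cycles, with $\ell\ge3$ and $r\to\infty$, the value $2^{-\ell}$ is the exact threshold.

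## I. Introduction

Group testing [2], [3] screens a population by testing pooled samples. When a sample can be split only a few times, the pooling graph must be sparse. The definite defective (DD) algorithm [4] discards every item that lies in a negative test, and declares an item defective if it is the only one left in some test. It raises no false alarm, so its performance is measured by its misdetection (MD) probability.

Ben Yacoub, Liva, Paolini and Chiani [1] computed exact average DD error enumerators for graph ensembles with prescribed degrees. Tan, Tan and Scarlett [5] bounded the MD probability of random regular designs from above, and pointed out the lack of converse results in this setting.

In this paper, we ask how much a carefully chosen graph can gain over the ensemble average. The closest general lower bound that we know is the correlation argument of Mézard and Toninelli [6], also used by Aldridge [7]. It counts only the items all of whose tests contain another defective. For a fixed left degree and a fixed ensemble MD probability, that bound tends to zero with the prevalence. The converses for bounded left degree in [8], [9] concern exact recovery. The results on one-sided errors in [10] allow unbounded degrees and a small probability of false alarm.

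The difficulty is that short cycles act on DD in two directions. They make the tests of an item fail together, which hurts. They also make the items of a test get discarded together, which helps. We show that the first effect wins at small MD probability.

Let $P^\star$ be the limit of the $(\ell,r)$-regular ensemble average. Theorem 1 gives a constant $\varepsilon_\ell>0$ such that, if $P^\star\le\varepsilon_\ell$, then $P^\star$ is the exact minimum over all graphs with left degrees at most $\ell$ and test-to-item ratio at most $\ell/r$. For $r\ge\ell(\ell+1)$, it suffices to bound the average left degree. In this range, the regular ensemble average for $n$ items can be improved by only $O(1/n)$.

The constant $\varepsilon_\ell$ given by the proof is small, and we do not evaluate it. Theorem 2 shows that some restriction is necessary, namely $\varepsilon_\ell\le2^{-\ell}$. It also shows that $2^{-\ell}$ is the exact threshold for regular graphs without 4-cycles, when $\ell\ge3$ and $r\to\infty$.

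## II. Preliminaries

### A. Main Definitions

There are $n$ items and $m$ noiseless tests. Each item belongs to the defective set $X$ independently with probability $\delta\in(0,1)$, and $q=1-\delta$. The set of positive tests is $Y$. Let $P_v$ be the probability that DD misses $v$, given $v\in X$. As in [1, Sec. II],
$$P_{\mathsf{MD}}=\frac1n\sum_vP_v .$$
This is the expected number of misses divided by $n\delta$. (The expression plotted in [1] divides by the realized number of defectives instead.)

*Pooling Graphs:* Items are left nodes and tests are right nodes. Parallel edges are merged. We also write $v$ for the set of tests containing item $v$, so $|v|$ is its degree. The items of test $c$ form the set $\mathcal N(c)$, of size $r_c$. For a set $S$ of tests, $d_S$ is the number of items $v\supseteq S$.

Distinct items $v,w$ *overlap* if $|v\cap w|\ge2$. A *triangle* consists of three items that pairwise share exactly one test, the three shared tests being distinct. It is *simple* if $d_S=1$ for each pair $S$ of these tests. In a graph without 4-cycles, the triangles are the 6-cycles, and all of them are simple.

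*DD Detection:* For $c\in v$, let $B_{v,c}$ be the event that some $w\in\mathcal N(c)\setminus\{v\}$ has $w\setminus v\subseteq Y$. This event is increasing and does not depend on the status of $v$. We have
$$P_v=\mathbb P\Big(\bigcap_{c\in v}B_{v,c}\Big),\qquad \beta_{v,c}:=\mathbb P(B_{v,c}).$$
Hence $P_v$ does not increase when $\delta$ is lowered or another item is deleted.

If DD does not declare $v$, then the undiscarded items other than $v$ explain all outcomes. Our lower bounds therefore apply to every detector with zero false alarm probability.

*Private Neighbors:* An item $z\ne w$ is a *private neighbor* of $w$ at test $f$ if $z\cap w=\{f\}$. For $c\in w$, let $E_{w,c}$ be the event that $w$ has a defective private neighbor at every test of $w\setminus\{c\}$. It depends only on items outside $\mathcal N(c)$.

Let $A_{v,c}$ be the event that some $w\in\mathcal N(c)\setminus\{v\}$ is defective or satisfies $E_{w,c}$. Then $A_{v,c}\subseteq B_{v,c}$, with equality if there are no 4-cycles.

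*Ensemble Limit:* For an integer $\ell\ge2$ and a real $r\ge\ell+1$, put $x=r\delta$, $\mu=rx^{\ell-1}$, and
$$p=1-q^{r-1},\quad \pi=p^{\ell-1},\quad b=1-[q(1-\pi)]^{r-1},\quad P^\star=b^\ell. \tag{1}$$
In an $(\ell,r)$-regular graph, independence gives $P_v=b^\ell$ whenever the ball of radius 4 around $v$ is a tree. Tree computations of this kind appear in [11].

For fixed degrees, this ball is a tree with probability $1-O(1/n)$ in a random graph. The ensemble average of $P_{\mathsf{MD}}$ is thus $P^\star+O(1/n)$. Regular graphs of girth at least 10 have $P_{\mathsf{MD}}=P^\star$, and regular graphs of arbitrarily large girth exist for all degrees [12].

### B. Correlation Inequalities

Harris' inequality [13] states that increasing functions of $X$ are nonnegatively correlated. Let $X^t$ be obtained from $X$ by resampling each status independently with probability $t$. The inequality also holds for $(X,X^t)$, which consists of independent pairs of nonnegatively correlated bits [14].

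For an increasing event $A$, let $D_zA(X)$ indicate that $z$ is *pivotal*, i.e., that $X\cup\{z\}\in A$ and $X\setminus\{z\}\notin A$. Write $\mathrm{Inf}_z(A)=\mathbb E\,D_zA$. Differentiating one coordinate at a time gives the standard identity
$$-\frac{d}{dt}\mathbb P(X\in A,\,X^t\in A')=\delta q\sum_z\mathbb E\big[D_zA(X)\,D_zA'(X^t)\big] \tag{2}$$
for increasing $A,A'$. The probability on the left is therefore nonincreasing in $t$, and the integral of (2) over $[0,1]$ is $\mathrm{Cov}(A,A')$.

Part (a) of the next lemma is a form of Talagrand's inequality [15] without the logarithmic loss. Other settings in which that loss can be removed are studied in [16], [17]. Part (b) adapts the Boppana–Spencer proof of Janson's inequality [18].

**Lemma 1 (Covariance bounds).**

(a) *If $A$ and $A'$ are unions of events $\{I\subseteq X\}$ with $|I|\le k$, then*
$$\mathrm{Cov}(A,A')\ge\frac{\delta q}{2k-1}\sum_z\mathrm{Inf}_z(A)\,\mathrm{Inf}_z(A').$$

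(b) *For increasing events $E_1,\dots,E_N$, let $\Delta_{ik}=\delta\sum_z\mathbb P(E_i\cap E_k\mid z\in X)$, where the sum is over the items on which both events depend. The probability that no $E_k$ occurs is at most each of*
$$\prod_k\Big(1-\mathbb P(E_k)+\sum_{i<k}\Delta_{ik}\Big),\qquad \prod_k\big(1-\mathbb P(E_k)\big)+\sum_{i<k}\Delta_{ik}.$$

*Proof.* (a) Fix $z$. List the sets $I\not\ni z$ with $|I|\le k-1$ and $I\cup\{z\}\in A$. Splitting according to the first listed set contained in $X$ gives
$$D_zA=\sum_I\mathbb 1[I\subseteq X]\,\phi_I(X).$$
Here $\phi_I$ indicates that $(X\cup I)\setminus\{z\}$ is not in $A$ and contains no earlier listed set. It is decreasing and does not depend on the items of $I$. Decompose $D_zA'$ likewise, with sets $J$ and functions $\phi'_J$.

With probability at least $t^{2k-2}$, all items of $I\cup J$ are resampled. Given this, the bits of $X$ on $I$, the bits of $X^t$ on $J$, and the collection of remaining bits are independent. By Harris' inequality, the term $(I,J)$ in (2) has expectation at least $t^{2k-2}\delta^{|I|+|J|}\,\mathbb E\phi_I\,\mathbb E\phi'_J$. Sum over $I,J,z$ and integrate.

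(b) Let $U=E_1\cup\dots\cup E_{k-1}$. If $z$ is pivotal for $U$, then $X\setminus\{z\}\notin U$, and $X\cup\{z\}\in E_i$ for some $i<k$ such that $E_i$ depends on $z$. Harris' inequality and monotonicity in $t$ give
$$\mathbb E[D_zU(X)D_zE_k(X^t)]\le\mathbb P(X\setminus\{z\}\notin U)\sum_i\mathbb P(E_i\cap E_k\mid z\in X),$$
where the sum is over those $i$. The left side vanishes unless $E_k$ depends on $z$. Since $q\,\mathbb P(X\setminus\{z\}\notin U)\le\mathbb P(U^c)$, identity (2) yields
$$\mathbb P(U^c\cap E_k^c)\le\mathbb P(U^c)\Big(1-\mathbb P(E_k)+\sum_{i<k}\Delta_{ik}\Big).$$
Both bounds follow by induction. ∎

## III. Arbitrary Pooling Graph Analysis

In this section, we reduce an arbitrary graph to one in which every item performs within a constant factor of $P^\star$. We then compare the two effects of short cycles in the reduced graph, and derive the bound on the MD probability.

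Two cases are treated together, by means of item weights $\omega_v$:

- **(i)** $r\ge\ell+1$ and all left degrees are at most $\ell$. We set $\omega_v=1$ and $\bar\omega=1$.
- **(ii)** $r\ge\ell(\ell+1)$ and the left degrees are arbitrary. We set $\omega_v=1+\ell-|v|$ and $\bar\omega=\ell$.

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the positive constants $C$ and $\eta$, depend only on $\ell$. In Lemmas 2–5 we assume that $b$ is below a small constant, which depends only on $\ell$ and is chosen last. By (1),
$$p\asymp x,\qquad b\asymp x+\mu=r(\delta+x^{\ell-1}). \tag{3}$$

Define
$$\psi(u)=\ln(1-\exp(-e^u)),\qquad \chi(t)=\ln\big(-\ln q-\ln(1-e^t)\big)\quad(t<0).$$
We have $\exp(-e^u)\le\psi'(u)\le1$ and $|\psi''(u)|\le e^u$. The function $\chi$ is convex, being the logarithm of a positive combination of exponentials.

Let $u_0=\ln(-(r-1)\ln q)$ and $u_1=\ln(r-1)+\chi(\ln\pi)$, so that $\psi(u_0)=\ln p$ and $\psi(u_1)=\ln b$. Put
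$$\rho=\chi'(\ln\pi),\qquad\kappa=\psi'(u_1)\big[1+(\ell-1)\rho\,\psi'(u_0)\big],\qquad\gamma=\frac{\kappa r}{r-1}.$$
Then $0\le\rho\le2$ and $1-b\le\kappa\le2\ell$.

We will show that every graph $G$, with any numbers of items and tests, satisfies
$$\Phi(G):=b^{-\ell}\sum_vP_v-(1+\ell\gamma)\sum_v\omega_v+\gamma rm\ \ge\ 0. \tag{4}$$
Call $G$ *reduced* if $\Phi$ cannot be strictly lowered by deleting an item, or by deleting a test together with all its items.

**Lemma 2 (Structure of reduced graphs).** *In a reduced graph, every item has degree $\ell$ and every test has $r_c-1\asymp r$. For every item $v$ and every nonempty $S\subseteq v$,*
$$\mathbb P\Big(\bigcap_{c\in S}B_{v,c}\Big)\lesssim b^{|S|},\qquad(d_S-1)\,x^{\ell-|S|}\lesssim b^{|S|}. \tag{5}$$
*Moreover,*
$$d_S-1\lesssim rx\quad\text{whenever }|S|=2. \tag{6}$$

*Proof.* Deletions do not increase $P_v$ for the remaining items. The two kinds of deletion therefore give
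$$P_v\le(1+\ell\gamma)\,\omega_vb^\ell\lesssim b^\ell,\qquad r_c\ge\frac{r/\bar\omega}{\ell+1/\gamma}. \tag{7}$$
The last fraction exceeds 1. If $r/\bar\omega>\ell+2$, this holds because $\gamma\ge1/2$. Otherwise $r\le\ell(\ell+2)$, so $\gamma>1$ for small $b$, and we use $r/\bar\omega\ge\ell+1$.

Hence $r_c\ge2$ and $r_c-1\gtrsim r$. In particular every $P_v$ is positive. By (7) we get $\omega_v>0$, so $|v|\le\ell$ in both cases.

*Marks.* Give each item $\ell$ independent marks, each present with probability $1-q^{1/\ell}\in[\delta/\ell,\delta]$. Assign a different mark to each edge of the item. Let the item be defective if any of its marks is present. This produces the correct law of $X$.

Let $Y'\subseteq Y$ be the set of tests with a marked edge. Tests belong to $Y'$ independently, each with probability $\gtrsim x$.

For $\emptyset\ne S\subseteq w$, let $U_{S,w}$ be the event that no other item $w'\supseteq S$ has $w'\setminus w\subseteq Y'$. It depends only on marks at tests outside $w$. Its complement implies $B_{w,c}$ for each $c\in S$. The event $F_{S,w}=U_{S,w}\cap\{w\setminus S\subseteq Y'\}$ thus satisfies
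$$\mathbb P(F_{S,w})\gtrsim x^{\ell-|S|}(1-\beta_{w,c}),\qquad c\in S. \tag{8}$$
On $F_{S,w}$, the item $w$ is the only one that contains $S$ and has all its other tests in $Y'$. For fixed $S$, these events are therefore disjoint. Also, $F_{S,w}\subseteq\bigcap_{c\in S}B_{v,c}$ for every other item $v\supseteq S$.

*Blocked edges.* Call an edge $(w,c)$ *blocked* if $\beta_{w,c}>1/2$, and let $a_c$ be the number of unblocked edges at $c$. Other defectives in $c$ give $\beta_{v,c}\gtrsim x$, and (8) gives $\beta_{v,c}\gtrsim(a_c-1)x^{\ell-1}$. Hence
$$\beta_{v,c}\gtrsim x+a_cx^{\ell-1}. \tag{9}$$
Fix a constant $\theta>0$ such that $r_c\ge\ell\theta r$ for all $c$, and let $\mathcal T=\{c:a_c<\theta r\}$. By (3) and (9), $\beta_{v,c}\gtrsim b$ for $c\notin\mathcal T$.

An item $w$ with a blocked edge must have an unblocked edge into $\mathcal T$. Otherwise Harris' inequality would give $P_w\gtrsim b^{\ell-1}$, contradicting (7). The total number of blocked edges is therefore at most $(\ell-1)\theta r|\mathcal T|$. However, each test of $\mathcal T$ has more than $(\ell-1)\theta r$ blocked edges. So $\mathcal T$ is empty and no edge is blocked.

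*Conclusion.* Now $\beta_{v,c}\gtrsim b$ on every edge. Harris' inequality and (7) give $|v|=\ell$ and the first bound in (5). Summing (8) over the items $w\ne v$ that contain $S$ gives the second.

A defective item $w\ne v$ containing $S$ also implies $B_{v,c}$ for all $c\in S$. Hence $(d_S-1)\delta\lesssim b^{|S|}$, and
$$d_S-1\lesssim b^{|S|}/(\delta+x^{\ell-|S|}).$$
For $|S|=1$ this gives $r_c-1\lesssim r$. For $|S|=2$ it gives $d_S-1\lesssim x^2/\delta+\mu^2/x^{\ell-2}=rx(1+\mu)$. ∎

For a reduced graph with $T$ simple triangles, we measure the short cycles by
$$\Omega=\sum_{|S|\ge2}d_S(d_S-1)\,x^{\ell-|S|},\qquad\Theta=T\,x^{\ell-2}/r .$$
Sums over $(v,c)$ range over all edges.

**Lemma 3 (Harm from short cycles).** *In a reduced graph, $\mathbb P(A_{v,c})\asymp b$ on every edge, and*
$$\sum_v\ln P_v\ge\sum_{(v,c)}\ln\mathbb P(A_{v,c})+\frac\eta b\,(\Omega+\Theta).$$

*Proof.* By (6), for $f\in w$, all but $O(rx)$ of the other items of $f$ are private neighbors of $w$. There are thus $\asymp r$ private neighbors at $f$.

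For $\emptyset\ne S\subseteq w$, let $H_{S,w}$ be the event that each test of $w\setminus S$ has a marked edge from a private neighbor of $w$. This event is independent of $U_{S,w}$, so
$$H_{S,w}\cap U_{S,w}\subseteq F_{S,w},\qquad\mathbb P(H_{S,w}\cap U_{S,w})\gtrsim x^{\ell-|S|}. \tag{10}$$
Since $H_{\{c\},w}\subseteq E_{w,c}$, disjointness gives $\mathbb P(A_{v,c})\gtrsim\mu$. Defectives in $c$ give $\mathbb P(A_{v,c})\gtrsim x$. Together with (3) and (5), this proves the first claim.

*Conditioning on a few defectives.* Let $I$ be a set of at most $\ell-2$ items outside $\mathcal N(c)$. We claim that
$$\mathbb P(A_{v,c}\mid I\subseteq X)\lesssim b. \tag{11}$$
Defectives in $c$ contribute $O(x)$. For $w\in\mathcal N(c)$, let $S$ consist of $c$ and the tests at which $w$ has a private neighbor in $I$. Then $|S|\le\ell-1$ and $\mathbb P(E_{w,c}\mid I\subseteq X)\lesssim x^{\ell-|S|}$. Only $O(1)$ sets $S$ can arise. By (5), each contributes $\lesssim d_Sx^{\ell-|S|}\lesssim x+b^{|S|}$. This proves (11).

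Now let $c\in S\subseteq w$ with $|S|\ge2$. A union bound over the marked edges required by $H_{S,w}$, together with (11), gives $\mathbb P(H_{S,w}\cap A_{v,c})\lesssim bx^{\ell-|S|}$. By (10),
$$\mathbb P\big((H_{S,w}\cap U_{S,w})\setminus A_{v,c}\big)\gtrsim x^{\ell-|S|}. \tag{12}$$

Put $L_v=\ln P_v-\sum_{c\in v}\ln\mathbb P(A_{v,c})$, which is nonnegative by Harris' inequality. We bound it in two ways, using $\ln(s/s')\ge(s-s')/s$.

*Overlaps.* Let $c\in S\subseteq v$ with $|S|\ge2$. The events in (12), for the items $w\ne v$ containing $S$, are disjoint subsets of $B_{v,c}\setminus A_{v,c}$. Therefore
$$L_v\ge\ln\frac{\beta_{v,c}}{\mathbb P(A_{v,c})}\gtrsim\frac{(d_S-1)x^{\ell-|S|}}{b}.$$
Each item has $O(1)$ subsets, so $\sum_vL_v\gtrsim\Omega/b$.

*Triangles.* Let $w\in\mathcal N(c)\setminus\{v\}$, and let $z$ be a private neighbor of $w$ at $f\ne c$. The item $w$ is pivotal for $A_{v,c}$ whenever $A_{v,c}$ fails. The item $z$ is pivotal on $H_{\{c,f\},w}\setminus A_{v,c}$. By (12),
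$$\mathrm{Inf}_w(A_{v,c})\ge1/2,\qquad\mathrm{Inf}_z(A_{v,c})\gtrsim x^{\ell-2}. \tag{13}$$

Consider a simple triangle with $v\cap w=\{c\}$, $v\cap w'=\{c'\}$ and $w\cap w'=\{f\}$. The item $w'$ lies in $c'$ and is a private neighbor of $w$ at $f$. The common private neighbors of $w$ and $w'$ at $f$, together with $w'$, number at least $r_f-1-O(rx)\gtrsim r$. Hence
$$\delta\sum_{z\in\mathcal N(f)}\mathrm{Inf}_z(A_{v,c})\,\mathrm{Inf}_z(A_{v,c'})\gtrsim\delta\,(x^{\ell-2}+rx^{2\ell-4})\asymp\frac{b\,x^{\ell-2}}r .$$
For fixed $v,c,c'$, different simple triangles have different tests $f$, and each $z$ lies in only $\ell$ tests. If there are $T_{v,c,c'}$ such triangles, then Harris' inequality, Lemma 1(a) and (5) give
$$L_v\ge\frac{\mathrm{Cov}(A_{v,c},A_{v,c'})}{\mathbb P(A_{v,c}\cap A_{v,c'})}\gtrsim\frac{T_{v,c,c'}\,x^{\ell-2}}{rb}.$$
Each item has $O(1)$ pairs of tests, so $\sum_vL_v\gtrsim\Theta/b$. Averaging the two bounds proves the lemma. ∎

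For irregular right degrees, the quantities in (1) become
$$p_f=1-q^{r_f-1},\qquad\pi_{w,c}=\prod_{f\in w\setminus\{c\}}p_f,\qquad b_{v,c}=1-\prod_{w\in\mathcal N(c)\setminus\{v\}}q\,(1-\pi_{w,c}).$$

**Lemma 4 (Benefit from short cycles).** *In a reduced graph,*
$$\sum_{(v,c)}\ln\mathbb P(A_{v,c})\ge\sum_{(v,c)}\ln b_{v,c}-C(\Omega+\Theta).$$

*Proof.* Let $o_w$ be the number of items overlapping $w$. Then $0\le\pi_{w,c}-\mathbb P(E_{w,c})\lesssim o_w\delta x^{\ell-2}$.

Let $\Delta_c(w,w')$ be the quantity of Lemma 1(b) for $E_{w,c}$ and $E_{w',c}$. These events do not depend on the items of $c$, so that lemma gives
$$b_{v,c}-\mathbb P(A_{v,c})\lesssim\delta x^{\ell-2}\sum_{w\in\mathcal N(c)}o_w+\sum_{\{w,w'\}\subseteq\mathcal N(c)}\Delta_c(w,w'). \tag{14}$$
We have $\mathbb P(A_{v,c})\gtrsim b$, and each test has $O(r)$ edges. It therefore suffices to show that the right side of (14), summed over $c$ and multiplied by $r/b$, is $O(\Omega+\Theta)$.

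Put $W=\sum_{|S|=2}d_S(d_S-1)$. Then $\sum_wo_w\le W$ and $x^{\ell-2}W\le\Omega$. The first term of (14) thus contributes $\lesssim x^{\ell-1}W/b\lesssim\Omega$.

For the second term, put $y=x+1/r$. By (6), $d_S\lesssim ry$ for every pair $S$. An item $z$ counted in $\Delta_c(w,w')$ is a private neighbor of $w$ at some $f\ne c$, and of $w'$ at some $f'\ne c$. Let $s=|w'\setminus(w\cup\{f'\})|$. We claim that
$$\mathbb P(E_{w,c}\cap E_{w',c}\mid z\in X)\lesssim x^{\ell-2}y^s. \tag{15}$$
Take a union bound over a private neighbor of $w$ at each test of $w\setminus\{c,f\}$, and a private neighbor of $w'$ at each of the $s$ tests. Within each of these two lists, the items are distinct and differ from $z$. Coincidences between the lists therefore form one of $O(1)$ matchings. An unmatched test has total weight $O(x)$, and a matched pair $S$ has total weight at most $\delta d_S\lesssim xy$. This proves (15).

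*Overlapping pairs.* Let $j=|w\cap w'|\ge2$. By (6), the existence of an overlap implies $rx\gtrsim1$, so $y\lesssim x$. There are $O(r)$ items $z$ with $f=f'$, and these have $s=\ell-j$. There are $O(rx)$ items with $f\ne f'$, and these have $s=\ell-j-1$. Hence $\Delta_c(w,w')\lesssim x^{\ell-1}x^{\ell-j}$. All overlapping pairs together contribute $\lesssim\mu\Omega/b\lesssim\Omega$.

*Other pairs.* Here $w,w',z$ form a triangle and $s=\ell-2$. We have $rxy^{\ell-2}\lesssim b$, since the left side equals $\mu$ for $\ell=2$ and is $O(\mu+x)$ for $\ell\ge3$. Each triangle thus contributes
$$\lesssim(r/b)\,\delta x^{\ell-2}y^{\ell-2}\lesssim x^{\ell-2}/r.$$
The simple triangles contribute $O(\Theta)$.

In any other triangle, choose a pair $S$ of its three tests with the largest $d_S$, so that $d_S\ge2$. Given $S$, there are $d_S$ choices for the item containing $S$. There are $O(r)$ choices for a second item and the third test, and at most $d_S$ for the last item. These triangles therefore number $O(rW)$, and they contribute $O(\Omega)$. ∎

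**Lemma 5 (Irregular right degrees).** *In a reduced graph, let $h_c=\ln\frac{r_c-1}{r-1}$ and $Q=\sum_cr_ch_c^2$. Then*
$$\sum_{(v,c)}\ln(b_{v,c}/b)\ge\gamma(\ell n-rm)+\eta Q.$$

*Proof.* By Lemma 2, $h_c=O(1)$. Let $g_f=\ln(p_f/p)=\psi(u_0+h_f)-\psi(u_0)$. Then $|g_f|\le|h_f|$ and $g_f\ge\psi'(u_0)h_f-Cbh_f^2$.

The AM–GM inequality and the convexity of $\chi$ give $\ln(-\ln(1-b_{v,c}))\ge u_1+k_{v,c}$, where
$$k_{v,c}=h_c+\frac{\rho}{r_c-1}\sum_{w\in\mathcal N(c)\setminus\{v\}}\ \sum_{f\in w\setminus\{c\}}g_f .$$
Since $k_{v,c}=O(1)$, applying $\psi$ yields $\ln(b_{v,c}/b)\ge\psi'(u_1)k_{v,c}-Cbk_{v,c}^2$.

Double counting gives
$$\sum_{(v,c)}k_{v,c}=\sum_cr_ch_c+(\ell-1)\rho\sum_fr_fg_f.$$
The same count and the Cauchy–Schwarz inequality give $\sum k_{v,c}^2\lesssim Q$. Therefore
$$\sum_{(v,c)}\ln(b_{v,c}/b)\ge\kappa\sum_cr_ch_c-CbQ. \tag{16}$$

The function $\varphi(s)=s\ln\frac{s-1}{r-1}$ has $\varphi(r)=0$, $\varphi'(r)=r/(r-1)$ and $\varphi''(s)=(s-2)/(s-1)^2$. Recall that $r\ge3$ and $2\le r_c\lesssim r$. So $\varphi''\ge0$ between $r$ and $r_c$, and $\varphi''\gtrsim1/r$ on the half of this interval next to $r$. Hence
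$$r_ch_c-\frac r{r-1}(r_c-r)\gtrsim\frac{(r_c-r)^2}r\gtrsim r_ch_c^2 .$$
Sum over $c$, use $\sum_cr_c=\ell n$, and substitute in (16). For small $b$, the term $CbQ$ is absorbed. ∎

### A. Misdetection Probability

**Theorem 1 (Optimality of regular graphs).** *For every integer $\ell\ge2$ there is $\varepsilon_\ell>0$ with the following property. Let $\delta\in(0,1)$, let $r$ be real, and let $G$ be a pooling graph with $m/n\le\ell/r$. Assume that either*

- *(i) $r\ge\ell+1$ and every left degree is at most $\ell$, or*
- *(ii) $r\ge\ell(\ell+1)$ and the average left degree is at most $\ell$.*

*Then, with $P^\star$ as in (1),*
$$P_{\mathsf{MD}}\ge\min\{P^\star,\varepsilon_\ell\}.$$
*If $P^\star\le\varepsilon_\ell$, then $P_{\mathsf{MD}}=P^\star$ if and only if $G$ is $(\ell,r)$-regular with girth at least 10.*

*Proof.* First let $b^\ell\le\varepsilon_\ell$, with $\varepsilon_\ell$ sufficiently small. In a reduced graph, every $\omega_v$ equals 1. The inequality $s\ge1+\ln s$ and Lemmas 3–5 give
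$$\Phi\ge\sum_v\ln\frac{P_v}{b^\ell}-\gamma(\ell n-rm)\ge\Big(\frac\eta b-C\Big)(\Omega+\Theta)+\eta Q. \tag{17}$$
We may assume $\eta/b>C$, so the right side is nonnegative. Any graph can be turned into a reduced one, possibly empty, by deletions that lower $\Phi$. This proves (4).

For the given $G$, we have $\sum_v\omega_v\ge n$ and $rm\le\ell n$. Hence
$$0\le\Phi(G)\le n\,(P_{\mathsf{MD}}/b^\ell-1),$$
which is the claimed bound.

Suppose that equality holds. Then $\Phi(G)=0$, so $G$ is itself reduced, and (17) forces $\Omega=\Theta=Q=0$. Thus $G$ is $(\ell,r)$-regular and has no cycle of length 4 or 6. It follows that $\mathbb P(A_{v,c})=b$ on every edge, and that $P_v\ge b^\ell$ for every item.

If $v,c,w,f,z,f',w',c'$ were an 8-cycle, then $z$ would have positive influence on both $A_{v,c}$ and $A_{v,c'}$, by (13). Lemma 1(a) would give $P_v>b^\ell$, a contradiction. So the girth is at least 10. The converse was noted after (1).

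Finally, if $b^\ell>\varepsilon_\ell$, lower $\delta$ until $b^\ell=\varepsilon_\ell$. This does not increase $P_{\mathsf{MD}}$. ∎

## IV. Six-Cycle Analysis

In this section, we compute the two effects of 6-cycles with sharp constants, and locate the MD probability at which they balance.

We fix $\ell$ and $b\in(0,1)$, let the integer $r$ grow, and determine $\delta$ from (1). Implied constants may now depend on $b$ as well. Since $(r-1)p^{\ell-1}\le-\ln(1-b)$, we have
$$x\to0,\qquad p\sim x,\qquad\mu\to-\ln(1-b). \tag{18}$$
Put $\tau=x^{2\ell-3}$.

**Lemma 6 (A single 6-cycle).** *For all integers $r>\ell\ge2$, there is an $(\ell,r)$-regular graph of girth 6 such that, for every $\delta$,*
$$n\,(P_{\mathsf{MD}}-b^\ell)=\frac{3\,b^{\ell-2}(1-b)\,p^{\ell-2}}{(1-\pi)^2}\,\Gamma,$$
*where*
$$\Gamma=(1-b)\big[2\delta q^{r-2}+(1-q^{r-2}-p^2)p^{\ell-2}\big]-b\,(r-2)\,\delta q^{2r-3}p^{\ell-2}. \tag{19}$$

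*Proof.* Take a path $c_0v_1c_1v_2c_2v_3c_3v_4$ in an $(\ell,r)$-regular graph of girth at least 40. Replace the edges $c_0v_1$ and $c_3v_4$ by $c_3v_1$ and $c_0v_4$.

The nodes within distance 8 of the path originally span a tree. The replacement turns it into a tree and a graph whose only cycle is $v_1c_1v_2c_2v_3c_3$. Hence this is the only cycle of length at most 8 in the new graph. The ball of radius 4 around an item is then a tree, unless the item lies in one of $c_1,c_2,c_3$.

Let $v$ be one of the $3(r-2)$ items that lie in a test $c$ of the cycle but not on the cycle. The only dependence is between $E_{w,c}$ and $E_{w',c}$, for the two cycle items $w,w'$ of $c$, through the third cycle item. Their covariance is $\delta q\,(q^{r-2}p^{\ell-2})^2$. Thus
$$P_v-b^\ell=-b^{\ell-1}\frac{1-b}{(1-\pi)^2}\,\delta q^{2r-3}p^{2\ell-4}.$$

Now let $v$ be on the cycle, and let $w,w'$ be the other cycle items. Each event $B_{v,c}$ has probability $b$, and only two of them are dependent. Given that $w$ and $w'$ are not defective, their common test is positive with probability $p'=1-q^{r-2}$. Both are then discarded with probability $1-p'(2p^{\ell-2}-p^{2\ell-4})$, in place of the tree value $(1-\pi)^2$. Thus
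$$P_v-b^\ell=b^{\ell-2}\frac{(1-b)^2}{(1-\pi)^2}\big[2\delta q^{r-2}p^{\ell-2}+(p'-p^2)p^{2\ell-4}\big].$$
Adding the contributions gives the formula. ∎

**Lemma 7 (Graphs without 4-cycles).** *Let $\ell\ge3$. Every $(\ell,r)$-regular graph with no 4-cycles and $T$ triangles satisfies*
$$\sum_v\ln\frac{P_v}{b^\ell}\ge3T\tau\,\frac{1-b}{b^2}\,\big(1-2b-o(1)\big),$$
*where the $o(1)$ term is uniform over such graphs.*

*Proof.* Here $A_{v,c}=B_{v,c}$ and $\mathbb P(E_{w,c})=\pi$. Since $\ell\ge3$, (18) gives $\delta=o(x^2)$ and $r\tau=o(1)$.

*Single tests.* A test $c$ lies on $T_c=O(r^2)$ triangles. In the union bound for (15), an unmatched test now has weight at most $x$, and a matched pair has weight at most $\delta=o(x^2)$. Hence
$$\sum_{\{w,w'\}}\Delta_c(w,w')\le(1+o(1))\,T_c\tau/r=o(1).$$
Harris' inequality and the first bound of Lemma 1(b) give
$$1-b\le1-\beta_{v,c}\le(1-b)\big(1+(1+o(1))T_c\tau/r\big).$$
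Therefore $\beta_{v,c}=b-o(1)$, and
$$\sum_{(v,c)}\ln\frac{\beta_{v,c}}b\ge-(1+o(1))\,3T\tau\,\frac{1-b}b. \tag{20}$$

*Approximate independence.* Fix $v=\{c_1,\dots,c_\ell\}$ and write $A_i=A_{v,c_i}$. If $U$ is a union or an intersection of increasing events $E_j$, then $\sum_j\mathbb 1_{E_j}-\mathbb 1_U$ is increasing. So, for every increasing event $F$,
$$0\le\mathrm{Cov}(F,U)\le\sum_j\mathrm{Cov}(F,E_j). \tag{21}$$

Let $i\ne j$. By (21) and Lemma 1(b), $\mathrm{Cov}(A_i,A_j)$ is at most $O(x)$ plus the sum of $\delta\,\mathbb P(E_{w,c_i}\cap E_{w',c_j}\mid z\in X)$. The sum is over $w\in\mathcal N(c_i)\setminus\{v\}$, $w'\in\mathcal N(c_j)\setminus\{v\}$, and the items $z$ on which both events depend.

There are $O(r^2)$ such triples. Those with $w\cap w'\subseteq z$ have conditional probability $O(x^{2\ell-4})$, by the union bound above. Only $O(r)$ triples remain, since $O(r)$ pairs $w,w'$ share a test, and for each pair only $O(1)$ items $z$ meet $w$ and $w'$ in different tests. Hence $\mathrm{Cov}(A_i,A_j)=O(x+r\tau)=o(1)$.

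By (2), this bound persists when one event is evaluated at $X$ and the other at $X^t$. Now (21) and inclusion–exclusion give, for $i<k$ and uniformly in $t$,
$$\mathbb P\big(X\notin A_k,\ X^t\notin A_i,\ X^t\in A_j\text{ for all }j<k,\,j\ne i\big)=(1-b)^2b^{k-2}+o(1). \tag{22}$$

*Covariance between tests.* Fix $k\ge2$. Let $T_{v,k}=O(r)$ be the number of triangles $v,w,w'$ with $c_k\in w'$ and $c_i\in w$ for some $i<k$. We claim that
$$\mathrm{Cov}(A_k,\,A_1\cap\dots\cap A_{k-1})\ge(1-o(1))\,T_{v,k}\,\tau\,(1-b)^2b^{k-2}. \tag{23}$$

For such a triangle, choose an item other than $w,w'$ from each of the $2\ell-3$ tests of $(w\cup w')\setminus v$. Call that test the *anchor* of the chosen item. Let $z$ be the item anchored at the common test of $w$ and $w'$. Let $I$ and $I'$ be the sets of other items anchored in $w$ and in $w'$, and let $J=I\cup I'\cup\{z\}$. Call the choice *generic* if:

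1. each chosen item meets $v\cup w\cup w'$ only in its anchor;
2. no item $u\notin\{v,w,w'\}$ of $c_i$ or $c_k$ meets two chosen items.

Two tests share at most one item, so the first condition fails for a fraction $O(1/r)$ of the choices. For the second, note that $u$ contains at most one anchor. One of the two chosen items would thus have to meet $u$ outside its anchor. Given the other item, there are $O(1)$ candidates for $u$, and hence $O(1)$ candidates for that one. Each triangle therefore has $(1-o(1))r^{2\ell-3}$ generic choices.

For a generic choice, consider the event that all of the following hold:

- $I'\subseteq X$ and $I\subseteq X^t$;
- the pair $(X\setminus J,\,X^t\setminus J)$ satisfies the event in (22);
- for each of the $O(1)$ items $u\ne v$ of $c_i$ or $c_k$ that meet a chosen item, no test of $u$ contains an item of $(X\cup X^t)\setminus J$.

The first condition has probability $\delta^{2\ell-4}$ and is independent of the other two. Removing $J$ changes (22) by $O(\delta)$, and the third condition fails with probability $O(x)$. The event thus has probability $(1+o(1))\,\delta^{2\ell-4}(1-b)^2b^{k-2}$.

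On this event, in the configuration $X\cup\{z\}$, the only item $u\ne v$ of $c_k$ that is defective or satisfies $E_{u,c_k}$ is $w'$. The defectives meeting $w'$ outside $c_k$ are exactly $I'\cup\{z\}$. The same holds for $c_i$, $w$ and $I$ in $X^t\cup\{z\}$. Hence $z$ is pivotal for $A_k$ at $X$, and for $A_1\cap\dots\cap A_{k-1}$ at $X^t$.

Moreover, $i$ is the only index below $k$ with $X^t\setminus\{z\}\notin A_i$. So $(X,X^t,z)$ determines the triangle and the choice, and events with the same $z$ are disjoint. Summing them in (2) and integrating proves (23).

*Conclusion.* We have $\mathbb P(A_k)\,\mathbb P(A_1\cap\dots\cap A_{k-1})=b^k+o(1)$ and $T_{v,k}\tau=o(1)$. Apply (23) for $k=2,\dots,\ell$, and use $\sum_{v,k}T_{v,k}=3T$. This gives
$$\sum_v\ln P_v-\sum_{(v,c)}\ln\beta_{v,c}\ge(1-o(1))\,3T\tau\,\frac{(1-b)^2}{b^2}.$$
Adding (20) proves the lemma. ∎

### A. Misdetection Threshold

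**Theorem 2 (Threshold at $2^{-\ell}$).** *Fix $\ell\ge2$ and $P^\star\in(0,1)$. For each integer $r$, let $\delta$ be the prevalence determined by (1). The following hold for all sufficiently large $r$.*

(a) *If $P^\star>2^{-\ell}$, then some $(\ell,r)$-regular graph of girth 6 has $P_{\mathsf{MD}}<P^\star$.*

(b) *If $P^\star<2^{-\ell}$ and $\ell\ge3$, then every $(\ell,r)$-regular graph without 4-cycles has $P_{\mathsf{MD}}\ge P^\star$.*

*Proof.* By (18), $\delta/x^{\ell-1}=x/\mu\to0$. So (19) becomes $\Gamma=x^{\ell-1}(1-2b+o(1))$, which is negative for $b>1/2$ and large $r$. This proves (a). Part (b) follows from Lemma 7 and the AM–GM inequality. ∎

Part (a) shows that Theorem 1 fails for any $\varepsilon_\ell>2^{-\ell}$. The gain in this example is small. It is preserved under disjoint copies of the graph, so it does not vanish as $n\to\infty$.

## V. Examples of Application

We first determine the number of tests needed at low prevalence. Fix $\ell\ge2$ and a target $0<\varepsilon<\varepsilon_\ell$. Let $\xi^\star$ be the infimum of $m/n$ over all graphs with average left degree at most $\ell$ and $P_{\mathsf{MD}}\le\varepsilon$.

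The value $P^\star$ is increasing in $r$. Let $r^\star$ solve $P^\star=\varepsilon$, and note that $r^\star\to\infty$ as $\delta\to0$. For small $\delta$, Theorem 1(ii) and regular graphs of girth at least 10 give
$$\ell/r^\star\le\xi^\star\le\ell/\lfloor r^\star\rfloor.$$
The computation in (18) then yields
$$\xi^\star=(1+o(1))\;\ell\,\delta^{1-1/\ell}\Big(\ln\frac1{1-\varepsilon^{1/\ell}}\Big)^{-1/\ell},\qquad\delta\to0.$$
For comparison, the argument of [6], [7] gives only $P_{\mathsf{MD}}\ge p^\ell$ on a regular graph. With this number of tests, $p^\ell$ is of order $\delta$, while the true minimum tends to $\varepsilon$.

Next, consider the $(3,6)$-regular ensemble, the case study of [1]. For all sufficiently small $\delta$, Theorem 1(i) shows that the minimum MD probability over all graphs with $m\le n/2$ and left degrees at most 3 is exactly
$$\Big(1-q^5\big[1-(1-q^5)^2\big]^5\Big)^3 .$$
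At $\delta=0.2$, instead, (19) gives $\Gamma\approx0.004-0.071<0$. At that prevalence, a graph with one 6-cycle outperforms every $(3,6)$-regular graph of girth at least 10.

## VI. Conclusions

The limit of the regular ensemble average was shown to be the exact minimum MD probability of DD, under the degree conditions of Theorem 1, whenever it is at most $\varepsilon_\ell$. In that range, both irregular degrees and cycles of length at most 8 make the MD probability strictly larger. The statement fails above $2^{-\ell}$, and this threshold is exact for regular graphs without 4-cycles when $\ell\ge3$ and $r\to\infty$. The largest admissible $\varepsilon_\ell$ for unrestricted graphs remains open.
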